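# The Cost of Sampling Functions from Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms built on Gaussian processes need a random function that is drawn once and can then be evaluated cheaply anywhere. We determine how accurate such a draw can be. Suppose that it reads $t$ random bits per evaluation and is tested at $m$ random locations. For radial kernels, uniformly over the dimension and the training data, its least possible squared Wasserstein error is the sum of the posterior's eigenvalues with indices between $t$ and $m$. This holds up to an arbitrarily small additive constant, constant factors in the indices, and a factor $\log^3 t$. The lower bound is unconditional. It allows nonlinear samplers with unlimited computation and adaptive access to an infinite random table. For draws that are as smooth as the posterior, we show that $m$ evaluations can cost $\Omega(m^2)$ even after unlimited precomputation. For a fixed lengthscale in dimension $d$, no sampler of subexponential cost improves on returning the posterior mean, provided the training set is also subexponential. The main tool is a structure theorem: the bits read by polylogarithmically many evaluations nearly determine the entire low-degree part of a draw.

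## 1 Introduction

A Gaussian process (GP) posterior often enters a larger algorithm through its samples. Thompson sampling optimizes a sample, and model-based simulation integrates one. In both cases the test locations are revealed one at a time, so it is convenient to draw an actual function and evaluate it on demand.

Wilson et al. (2020, 2021) made this practical by combining a random Fourier feature prior with Matheron's pathwise update. With $\ell$ features, their draws take time linear in the number $m$ of test locations, and their covariance error decays like $\ell^{-1/2}$. This leaves open whether the cost of one evaluation must grow with $m$ for the *law* of the draw to be accurate. Stephenson et al. (2022) give a sufficient condition, namely $\ell$ of order $m^2\log m$ for noisy samples in total variation. Known lower bounds address other questions. They concern particular feature maps (Avron et al., 2017), high-precision regression under complexity hypotheses (Backurs et al., 2017), or oracle access to an unknown density (Chewi et al., 2023; Liu, 2026).

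Counting parameters does not settle the matter. A draw may have infinitely many random coefficients, generated on demand by hashing, while each evaluation touches only a few. In low dimensions this gives exponential savings.

We show that in high dimensions it gives essentially none. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the posterior covariance, then
$$
\text{least squared error with $t$ bits per evaluation, at $m$ locations}\;\approx\sum_{t\,\lesssim\, i\,\lesssim\, m}\lambda_i .
$$
Theorem 5 makes this precise. To our knowledge, it is the first matching pair of bounds for general function draws from GPs.

## 2 Review of function draws

Let $\mathcal X=[0,1]^d$ carry the uniform measure $\mu$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. We consider priors with kernel
$$
k(x,x')=\int_0^\infty e^{-u|x-x'|^2/d}\,\pi(\mathrm du),\tag{1}
$$
where $\pi$ is a probability measure on $(0,\infty)$. A point mass gives the squared exponential kernel. An inverse gamma law of shape $\nu$ gives the Matérn-$\nu$ kernel. The factor $1/d$ makes the lengthscale proportional to $\sqrt d$, as in the experiments of Wilson et al. (2020). Fixed lengthscales are treated in Section 4.

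We condition on $n$ observations at arbitrary locations, with Gaussian noise of any variance, including zero. Samplers receive the posterior mean for free, so we subtract it and write $f$ for the centered posterior. The prior covariance exceeds that of $f$ by a positive semidefinite kernel of rank at most $n$. Hence the eigenvalues $\lambda_i$ of $f$ on $L^2(\mu)$ and the prior eigenvalues $\lambda_i^0$ satisfy
$$
\lambda^0_{i+n}\le\lambda_i\le\lambda_i^0\le 1/i,\tag{2}
$$
and $\mathbb E f(x)^2\le1$. The inequalities (2) also hold after projecting both processes onto a fixed subspace.

For a random function $F$ and independent locations $X=(x_1,\dots,x_m)\sim\mu^m$, define
$$
W_m(F,f)^2=\frac1m\,\mathbb E_X\,W_2\big(F(X),f(X)\big)^2,
$$
where $W_2$ is the 2-Wasserstein distance between laws on $\mathbb R^m$. We write $W_\infty$ for the 2-Wasserstein distance over $L^2(\mu)$, which is the metric used by Wilson et al. (2020). Note that $W_m\le W_\infty$.

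### 2.1 Global bases

Fourier features (Rahimi and Recht, 2007) and truncated Karhunen–Loève expansions use every coefficient at every location. Their limitations are understood. A draw described by $t$ bits takes at most $2^t$ values, so its error is governed by the quantization theory of Gaussian measures (Luschgy and Pagès, 2002).

### 2.2 Local bases

Lévy's construction of Brownian motion reads one coefficient per scale. It reaches error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ bits per evaluation, whereas a global basis needs order $\varepsilon^{-2}$ terms. Matérn fields have similar expansions in fixed dimension (Bachmayr et al., 2018). In high dimensions, random binning (Rahimi and Recht, 2007) also provides a very large basis with few active elements per location.

To cover all such schemes, we use the decision-forest model of sampling (Viola, 2012), with an added setup phase.

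**Definition 1.** Let $\xi\in\{\pm1\}^{\mathbb N}$ be a table of independent uniform bits. An *$(s,t)$-sampler* first reads at most $s$ bits adaptively. Given the outcome and a location $x$, it adaptively reads at most $t\ge1$ bits and returns a real number $F(x,\xi)$. Addresses and outputs may be arbitrary measurable functions of $x$ and of the bits read so far.

Reading a bit is called a *probe*. All other computation is free, including any processing of the training data, so Matheron's update is free once the prior values at the training locations have been read. The table plays the role of an ideal hash function. Evaluations do not communicate with one another.

**Motivation.** The draws of an $(s,t)$-sampler can have infinite entropy, and different locations can read entirely different bits. Quantization bounds therefore do not apply. This raises the question: *can locality make accurate draws cheap in high dimensions?*

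## 3 Sampling with few probes

We proceed in three steps: (i) show that the low-degree part of any cheap draw depends on few bits, (ii) convert this into matching error bounds, and (iii) remove the restriction on setup for smooth draws. The first step works on any probability space $(\mathcal X,\mu)$.

**Definition 2.** A finite-dimensional subspace $V\subset L^2(\mu)$ is *$\kappa$-flat*, for $\kappa\ge1$, if $\int h^4\,\mathrm d\mu\le\kappa\|h\|^4$ for all $h\in V$. We write $P$ for the orthogonal projection onto $V$.

Our examples come from Bonami's lemma (O'Donnell, 2014, Section 9.1). If $z_1,\dots,z_d$ are independent and symmetric, with $\mathbb Ez_j^2=1$ and $\mathbb Ez_j^4\le9$, then their multilinear polynomials of degree at most $D$ form a $9^D$-flat space. Its dimension is of order $d^D$, but its flatness does not depend on $d$.

**Theorem 3 (Exposure).** *Let $F$ be an $(s,t)$-sampler with $|F|\le1$, and let $V$ be $\kappa$-flat. Evaluate $F$ at $R$ independent locations drawn from $\mu$. Let $\mathcal E$ record these locations, together with the addresses and values of all bits read, including during setup. Then*
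$$
\mathbb E\,\big\|PF-\mathbb E[PF\mid\mathcal E]\big\|^2\le 2\log(2t)\sqrt{\frac{\kappa\log(etR)}{R}} .
$$

*Proof.* Appendix A. ∎

Thus about $\kappa\log^3(\kappa t)$ evaluations expose $PF$, whatever the dimension of $V$.

Exposing frequently read cells by simulation is an idea from cryptography (Impagliazzo and Rudich, 1989; Barak and Mahmoody, 2009). There one continues until two computations are unlikely to share any unexposed cell, which costs order $t^2$ probes. We stop much earlier, when many shared cells may remain. It is not enough that each of these is rarely read on average over tables, since rarely read bits can determine a common output (Benjamini et al., 2005). We use the stronger fact that they are rarely read *for the realized table*. This property survives random restrictions, and lets us apply the level-one argument of Schramm and Steif (2010) and O'Donnell and Servedio (2007) at every scale. Recovering a variance from level-one weights of restrictions is a familiar device; see Eldan et al. (2022).

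The closest sampling lower bound is that of Lovett and Viola (2012) for error-correcting codes. It relies on codewords being far apart, and Gaussian measures have no such gaps.

### 3.1 Error bounds

A function determined by few bits cannot correlate with a Gaussian vector whose variance is spread over many directions. This gives a bound for general GPs.

**Proposition 4.** *Let $f$ be a centered, measurable GP on a standard probability space $(\mathcal X,\mu)$, with $\mathbb Ef(x)^2\le1$. Let $V$ be $\kappa$-flat, and let $\lambda_1^V\ge\lambda_2^V\ge\cdots$ be the covariance eigenvalues of $Pf$, padded with zeros. For every $(s,t)$-sampler $F$, every $\eta\in(0,1)$ and every $m\le\infty$,*
$$
W_m(F,f)\ge\Big(\sum_{M<i\le\eta^4m/64}\lambda_i^V\Big)^{1/2}-\eta,
\qquad M=C\eta^{-15}\big(s+\kappa t\log^3(2\kappa t)\big),
$$
*where $C$ is an absolute constant.*

*Proof.* Appendix B. ∎

For the kernels (1), one flat subspace captures nearly all the variance of every posterior. This leads to our main result. Write
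$$
\Lambda(a,b)=\Big(\sum_{a<i\le b}\lambda_i\Big)^{1/2}.
$$

**Theorem 5 (Optimal error).** *Fix $\pi$ and $\eta\in(0,1)$. There is a constant $A=A(\pi,\eta)$ such that, for every dimension $d$, every training set, and all $s\ge0$, $t\ge A$ and $m\le\infty$,*
$$
\Lambda\Big(A\,(s+t\log^3t),\ \frac mA\Big)-\eta\;\le\;\inf_F W_m(F,f)\;\le\;\Lambda\Big(\frac{s+t}{A},\ Am\Big)+\eta .
$$
*The infimum is over all $(s,t)$-samplers.*

*Proof.* Appendix B. ∎

The spectrum splits into three ranges. The leading directions can be sampled explicitly. Directions far beyond index $m$ look like independent noise at the test locations, and hashing supplies that noise. The directions in between are lost by every sampler. For $m=\infty$, the theorem says that Karhunen–Loève truncation is optimal among all samplers, up to a factor $O(\log^3t)$ in probes and the additive $\eta$.

### 3.2 Smooth draws with unlimited setup

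Theorem 5 gives no lower bound once the setup reads $m$ bits. Some restriction is necessary, because a large enough precomputed table of function values answers each query with one lookup. Such a table gives a discontinuous draw, whereas applications often need derivatives.

Define a *stored sampler* as in Definition 1, with no setup phase, but let $\xi$ have an *arbitrary* distribution on a set of memory states. This allows any amount of randomized precomputation. For $S\subset\{1,\dots,d\}$, write $\partial_S=\prod_{j\in S}\partial_j$. Also put
$$
b_r=\int e^{-u/6}\frac{(u/6)^r}{r!}\,\pi(\mathrm du),\qquad r=0,1,2,\dots\tag{3}
$$
These weights are positive and sum to one.

**Theorem 6.** *Fix $\pi$ and $r\ge1$, let $d$ be sufficiently large, and put $N=\binom dr$. Suppose that $n\le N/2$ and $m\ge256\cdot3^rN/b_r$. Let $F$ be a stored sampler with $t$ probes per evaluation, whose draws all lie in $C^r(\mathcal X)$ and satisfy $\mathbb E\sum_{|S|=r}\|\partial_SF\|^2\le H^2$. If $W_m(F,f)\le\sqrt{b_r}/4$, then*
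$$
t+1\ge\frac{b_r^2}{768\,H^2}\,N .
$$

*Proof.* Appendix B. ∎

Differentiating (1) shows that the posterior itself satisfies the derivative bound with $H^2=\int(2u)^r\pi(\mathrm du)/r!$. So does any $C^r$ draw with the correct second moments. This constant does not depend on $d$. It is finite for every $r$ for the squared exponential kernel, and for $r<\nu$ for Matérn kernels.

With $m$ proportional to $N$, each evaluation therefore costs $\Omega(m)$. For example, twice differentiable Matérn-$5/2$ draws of this kind need $\Omega(m^2)$ probes for $m$ evaluations in dimension $d\asymp\sqrt m$, already at constant error.

## 4 Consequences

We give three applications, whose proofs are in Appendix C.

**Exact errors under polynomial budgets.** As the dimension grows, the two sides of Theorem 5 meet.

**Corollary 7.** *Fix $\pi$ and non-integers $0<\alpha<\beta$, allowing $\beta=\infty$. Let $t=\lfloor d^\alpha\rfloor$ and $m=\lceil d^\beta\rceil$, and suppose that $s,n\le d^\alpha$. For any sequence of training sets,*
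$$
\lim_{d\to\infty}\ \inf_F W_m(F,f)^2=\sum_{\alpha<r<\beta}b_r .
$$

A similar staircase describes the risk of random feature regression (Ghorbani et al., 2021). Here it binds all samplers. Taking $\alpha=r-\frac12$ and $\beta=r+\frac12$ with $r$ large shows that, for each $\delta>0$, some constant accuracy requires $s+t\ge m^{1-\delta}$ in a dimension $d\le m^\delta$. For Matérn kernels, $\sum_{r>\alpha}b_r$ is at least a constant times $\alpha^{-\nu}$ for $\alpha\ge1$. A small fixed error $W_\infty\le\varepsilon$ therefore costs $d^{\,\Omega(\varepsilon^{-2/\nu})}$ probes. The dimension-free convergence of covariances has no counterpart in Wasserstein distance.

**Exponential cost at fixed lengthscales.** Proposition 4 remains useful when the degree is proportional to $d$. In the next statement, $\pi$ may depend on $d$.

**Theorem 8.** *For all $0<u_1<u_2$ there are $c,d_0>0$ with the following property. If $d\ge d_0$ and $s+t+n\le e^{cd}$, then for every $\pi$, every $(s,t)$-sampler satisfies*
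$$
W_\infty(F,f)\ge\pi\big([u_1d,u_2d]\big)^{1/2}-e^{-cd}.
$$

Consider a kernel $\int e^{-v|x-x'|^2}\pi_0(\mathrm dv)$ with $\pi_0$ fixed. Letting $[u_1,u_2]$ grow gives $\liminf_d W_\infty\ge1$ whenever $s+t+n=e^{o(d)}$. Returning the posterior mean already has error at most one. For Matérn kernels with lengthscale proportional to $\sqrt d$, we have $\pi([d,2d])\asymp d^{-\nu}$. Any error below a constant times $d^{-\nu/2}$ then has exponential cost.

**Near-optimality of Fourier features.** The prior used in decoupled sampling nearly attains the lower bounds for finite $m$.

**Proposition 9.** *For $n=0$, a draw with $\ell$ random Fourier features and Gaussian weights satisfies $W_m(F,f)^2\le2m/\ell$.*

Constant accuracy thus takes $O(md)$ arithmetic operations per evaluation. In the regimes above with $d\le m^\delta$, this is within a factor $m^{O(\delta)}$ of the lower bound.

## 5 Conclusion

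We have determined the tradeoff between probes and Wasserstein error for function draws, uniformly over dimensions and training sets. In high dimensions, locality, adaptivity and nonlinearity save at most logarithmic factors over a global basis.

The results have three limits. The upper bound in Theorem 5 counts probes, and not the work of computing posterior eigenfunctions. The lower bounds do not cover algorithms that share work between test locations, such as sequential conditioning or batch linear algebra. Finally, for finite $m$ they leave open nonsmooth draws with a setup of polynomial size at least $m$, which is a question about static data structures.

## Appendix A: Exposure analysis

Write $\Pi(x,\xi)$ for the set of addresses read when evaluating at $x$.

**Lemma 10.** *Let $|F|\le1$, with each $F(x,\cdot)$ computed by a finite decision tree in independent uniform bits $(\xi_i)_{i\in U}$. Suppose that $\int\mathbb P(i\in\Pi(x,\xi))\,\mu(\mathrm dx)\le p$ for all $i\in U$. If $V$ is $\kappa$-flat, then*
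$$
\sum_{i\in U}\big\|\mathbb E[\xi_i\,PF]\big\|^2\le\sqrt{\kappa p}.
$$

*Proof.* Put $h_i=\mathbb E[\xi_iPF]\in V$ and $\delta_i(x)=\mathbb P(i\in\Pi(x,\xi))$. It suffices to bound $Q=\sum_i\|h_i\|^2$, where $i$ ranges over a finite subset of $U$.

Fix $x$ and put $Y_i=\xi_i\mathbf 1\{i\in\Pi(x,\xi)\}$. Flipping an unread bit changes neither the path nor the output. Hence $\mathbb E[\xi_iF(x)]=\mathbb E[Y_iF(x)]$.

For $i\ne j$, the event that both bits are read, with $i$ first, is invariant under flipping $\xi_j$. It therefore contributes zero to $\mathbb E[Y_iY_j]$, and the same holds for the other order. So the $Y_i$ are orthogonal, with $\mathbb EY_i^2=\delta_i(x)$.

Since $h_i\in V$, we have $\|h_i\|^2=\langle\mathbb E[\xi_iF],h_i\rangle$. By Cauchy–Schwarz,
$$
Q=\int\mathbb E\Big[F(x)\sum_iY_ih_i(x)\Big]\mathrm d\mu\le\Big(\sum_i\int\delta_ih_i^2\,\mathrm d\mu\Big)^{1/2}.
$$
As $0\le\delta_i\le1$, flatness gives
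$$
\int\delta_ih_i^2\,\mathrm d\mu\le\Big(\int\delta_i\,\mathrm d\mu\Big)^{1/2}\Big(\int h_i^4\,\mathrm d\mu\Big)^{1/2}\le\sqrt{\kappa p}\,\|h_i\|^2 .
$$
Thus $Q^2\le\sqrt{\kappa p}\,Q$. ∎

**Proof of Theorem 3.**

*Step 1: unexposed bits are rarely read.* For a table $\xi$, let $p_i(\xi)=\mu\{x:i\in\Pi(x,\xi)\}$, so that $\sum_ip_i(\xi)\le t$. Let $J$ be the set of addresses not recorded in $\mathcal E$, and put $p_*=\sup_{i\in J}p_i(\xi)$. For any $p\ge0$,
$$
p_*\le p+\sum_ip_i\,\mathbf 1\{p_i>p,\ i\in J\}.
$$
Given $\xi$, the probability that $i\in J$ is at most $(1-p_i)^R$. Hence $\mathbb Ep_*\le p+te^{-pR}$. Choosing $p=\log(tR)/R$ gives
$$
\mathbb Ep_*\le\log(etR)/R.\tag{4}
$$

*Step 2: restrict at random.* Once the $R$ locations are fixed, $\mathcal E$ is the leaf of a decision tree. Given $\mathcal E$, the bits in $J$ are therefore independent and uniform. The outcome of the setup is fixed, so each $F(x,\cdot)$ is a tree of depth at most $t$ in these bits.

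Fix $\theta\in(0,1)$, and form $U\subset J$ by keeping each address independently with probability $\theta$. Let $\mathcal F$ be generated by $\mathcal E$, the set $U$, and all bits outside $U$. Given $\mathcal F$, the bits in $U$ are independent and uniform. For $i\in U$,
$$
\int\mathbb P\big(i\in\Pi(x,\xi)\mid\mathcal F\big)\,\mu(\mathrm dx)=\mathbb E[p_i\mid\mathcal F]\le\mathbb E[p_*\mid\mathcal F].
$$
Lemma 10, applied conditionally, and Jensen's inequality now give
$$
Q(\theta):=\mathbb E\sum_{i\in U}\big\|\mathbb E[\xi_iPF\mid\mathcal F]\big\|^2\le\sqrt{\kappa\,\mathbb Ep_*}.\tag{5}
$$

*Step 3: integrate over scales.* Given $\mathcal E$, expand $PF=\sum_Sg_S\prod_{i\in S}\xi_i$ over finite sets $S\subset J$, with coefficients $g_S\in V$. A tree of depth $t$ is a polynomial of degree at most $t$, so $g_S=0$ for $|S|>t$. The conditional expectation in (5) retains exactly the sets with $S\cap U=\{i\}$. By Parseval's identity,
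$$
Q(\theta)=\mathbb E\sum_{S\neq\emptyset}\|g_S\|^2\,|S|\,\theta(1-\theta)^{|S|-1}.
$$
For $1\le|S|\le t$,
$$
\int_{1/(2t)}^1|S|(1-\theta)^{|S|-1}\,\mathrm d\theta=\Big(1-\frac1{2t}\Big)^{|S|}\ge\frac12 .
$$
Consequently,
$$
\mathbb E\big\|PF-\mathbb E[PF\mid\mathcal E]\big\|^2=\mathbb E\sum_{S\ne\emptyset}\|g_S\|^2\le2\int_{1/(2t)}^1Q(\theta)\,\frac{\mathrm d\theta}\theta .
$$
Substituting (4) and (5) proves the theorem. ∎

## Appendix B: Error analysis

### B.1 Preliminaries

**Lemma 11.** *Let $G$ be a centered Gaussian vector with covariance at most $\lambda I$. If a random vector $g$ takes at most $2^L$ values, then under any coupling,*
$$
\mathbb E\langle g,G\rangle\le\big(3\lambda(L+1)\,\mathbb E\|g\|^2\big)^{1/2}.
$$

*Proof.* Let $Z$ be the maximum of $\langle v,G\rangle^2$ over the normalized nonzero values $v$ of $g$. Each satisfies $\mathbb Ee^{\langle v,G\rangle^2/(4\lambda)}\le\sqrt2$. Jensen's inequality gives $\mathbb EZ\le4\lambda\log(2^{L+1/2})\le3\lambda(L+1)$. Now use $\langle g,G\rangle\le\|g\|\sqrt Z$ and Cauchy–Schwarz. ∎

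**Lemma 12.** *Let $\phi_1,\dots,\phi_N$ be orthonormal, let $G$ be the projection of $f$ onto their span, and suppose that $\tau=\mathbb E\|G\|^2>0$. Let $\rho$ be the supremum of $\mathbb E\langle F,G\rangle$ over couplings of $F$ and $f$. Then*
$$
W_m(F,f)\ge\sqrt\tau-\frac\rho{\sqrt\tau}-e_m,\qquad e_m^2=\frac1m\,\mathbb E\int F^2\sum_{l=1}^N\phi_l^2\,\mathrm d\mu,\qquad e_\infty=0 .
$$

*Proof.* Let $m<\infty$. Given $X$, couple $F(X)$ and $f(X)$ optimally, and extend each to a whole function using its conditional law. Then $X$ is independent of $F$, and also independent of $f$, though not necessarily of the pair.

Write $\langle a,b\rangle_m=m^{-1}\sum_ja(x_j)b(x_j)$. Since $X$ is independent of $f$, we have $\mathbb E\langle f,G\rangle_m=\mathbb E\langle G,G\rangle_m=\tau$. Since $X$ is independent of $F$,
$$
\mathbb E\sum_l\big(\langle F,\phi_l\rangle_m-\langle F,\phi_l\rangle\big)^2\le e_m^2 .
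$$
Expanding $G$ in the $\phi_l$ and applying Cauchy–Schwarz gives $\mathbb E\langle F,G\rangle_m\le\rho+e_m\sqrt\tau$. Therefore
$$
W_m\sqrt\tau\ge\mathbb E\langle f-F,G\rangle_m\ge\tau-\rho-e_m\sqrt\tau .
$$
For $m=\infty$, use the inner product of $L^2(\mu)$ throughout. ∎

On the cube, put $z_j=\sqrt3\,(2x_j-1)$ and $z_S=\prod_{j\in S}z_j$. These functions are orthonormal. Since $\mathbb Ez_j^4=9/5$, the space $V_D=\operatorname{span}\{z_S:|S|\le D\}$ is $9^D$-flat.

**Lemma 13.** *Under the prior (1), the coefficients along the $z_S$ are independent. For $|S|=r$, their variance is $b_r^{(d)}/\binom dr$, where $b_r^{(d)}\le1$ and $b_r^{(d)}\to b_r$ as $d\to\infty$.*

*Proof.* For fixed $u$, the kernel is a product over coordinates. Let $x,x'$ be independent and uniform on $[0,1]$, with standardized versions $z,z'$. Reflection gives $\mathbb E[z\,e^{-u(x-x')^2/d}]=0$, so distinct coefficients are uncorrelated. Taylor expansion gives
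$$
a_0:=\mathbb E\,e^{-u(x-x')^2/d}=1-\frac u{6d}+O(d^{-2}),\qquad a_1:=\mathbb E\big[zz'e^{-u(x-x')^2/d}\big]=\frac u{6d}+O(d^{-2}).
$$
Thus $b_r^{(d)}=\int\binom dr a_0^{d-r}a_1^r\,\pi(\mathrm du)$. The integrand converges to the one in (3). It lies in $[0,1]$, because it is the total variance of a projection of a unit-variance process. Dominated convergence finishes the proof. ∎

### B.2 Proof of Proposition 4

Let $G$ be the projection of $f$ onto the eigenvectors in $V$ with indices $M<i\le\eta^4m/64$, and put $\tau=\mathbb E\|G\|^2$. We may assume that $\tau\ge\eta^2$. The covariance of $G$ is at most $I/M$, because $\lambda_i^V\le1/i$.

Let $\bar F$ be $F$ clipped to $[-B,B]$, where $B=2/\eta$. Clipping is a contraction, and $(|y|-B)_+\le y^2/(4B)$. Since $\mathbb Ef(x)^4\le3$,
$$
W_m(\bar F,f)\le W_m(F,f)+\frac{\sqrt3}{4B}\le W_m(F,f)+\frac\eta4 .\tag{6}
$$

Apply Theorem 3 to $\bar F/B$. For some $R=O(\eta^{-9}\kappa\log^3(2\kappa t))$, its bound is at most $\eta^4/64$. Fix $R$ locations for which the conditional error is at most this value. Then $g=\mathbb E[P\bar F\mid\mathcal E]$ is a function of $\xi$ with at most $2^L$ values, where $L=s+Rt$. It satisfies
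$$
\|g\|\le B,\qquad\mathbb E\|P\bar F-g\|^2\le\eta^2/16 .
$$
Choose $C$ large enough that $M\ge192(L+1)\eta^{-6}$. As $G\in V$, Lemma 11 gives, under every coupling,
$$
\mathbb E\langle\bar F,G\rangle\le\frac\eta4\sqrt\tau+B\sqrt{\frac{3(L+1)}M}\le\frac\eta4\sqrt\tau+\frac{\eta^2}4\le\frac\eta2\sqrt\tau .
$$
In Lemma 12 we have $N\le\eta^4m/64$, so $e_m\le B\sqrt{N/m}\le\eta/4$. Hence $W_m(\bar F,f)\ge\sqrt\tau-3\eta/4$. Combine this with (6). ∎

### B.3 Proof of Theorem 5

*Lower bound.* Take $V=V_D$. The min-max principle gives $\lambda_i^V\le\lambda_i$. Since conditioning decreases the covariance,
$$
\sum_i(\lambda_i-\lambda_i^V)=\mathbb E\|f-Pf\|^2\le1-\sum_{r\le D}b_r^{(d)}.\tag{7}
$$
By Lemma 13, there are $D$ and $d_0$, depending only on $\pi$ and $\eta$, such that (7) is at most $\eta^2/4$ for $d\ge d_0$. Replacing $\lambda_i$ by $\lambda_i^V$ then changes each $\Lambda(a,b)$ by at most $\eta/2$. Proposition 4, with $\kappa=9^D$ and accuracy $\eta/2$, gives the claim for $A$ large enough.

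For each of the finitely many $d<d_0$, enlarge $A\ge3$ until $\sum_{i>A}\lambda_i^0\le\eta^2$. By (2), the claimed lower bound is then nonpositive.

*Upper bound.* Write the Karhunen–Loève expansion as $f=\sum_i\sqrt{\lambda_i}\,\zeta_i\phi_i$. Put $M_1=\lfloor(s+t)/A\rfloor$ and $M_2=\max(M_1,\lfloor Am\rfloor)$. Split $f=f_1+f_2+f_3$ at these indices, and let $k_3$ be the kernel of $f_3$. When $m=\infty$, we have $f_3=0$.

For a standard Gaussian $\zeta$, let $\bar\zeta$ be its conditional mean given which of $2^w$ equiprobable intervals contains it. This variable can be generated from $w$ bits. Choose $w=w(\eta)$ so that $\mathbb E(\zeta-\bar\zeta)^2\le\eta^2/16$. Let $Q(x)$ be the cell containing $x$ in a fine grid. With independent copies of $\bar\zeta$, set
$$
F(x)=\sum_{i\le M_1}\sqrt{\lambda_i}\,\bar\zeta_i\,\phi_i(x)+\sqrt{k_3(x,x)}\;\bar\zeta'_{Q(x)} .
$$
This reads $wM_1$ fixed bits, which may be divided between setup and evaluation, and $w$ further bits. It is an $(s,t)$-sampler if $A\ge2w$.

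There are four sources of error.

1. Omitting $f_2$ costs $\Lambda((s+t)/A,Am)$.
2. Quantization costs at most $\eta/4$.
3. Two test locations may share a cell. Given any $X$, the normalized squared cost is at most $4$, so a sufficiently fine grid makes this contribution at most $\eta/4$.
4. Otherwise, we have replaced the matrix $K=k_3(X,X)$ by its diagonal $K'$.

For the last item, the Powers–Størmer inequality $\|K^{1/2}-K'^{1/2}\|_{\mathrm F}^2\le\operatorname{tr}|K-K'|$ gives
$$
W_2\big(\mathcal N(0,K),\mathcal N(0,K')\big)^2\le\sqrt m\,\|K-K'\|_{\mathrm F}.
$$
By (2), $\mathbb E\|K-K'\|_{\mathrm F}^2\le m^2\sum_{i>Am}\lambda_i^2\le m/A$. This item therefore costs at most $A^{-1/4}$, which is at most $\eta/4$ for large $A$. The triangle inequality completes the proof. ∎

### B.4 Proof of Theorem 6

Let $G$ be the projection of $f$ onto $\operatorname{span}\{z_S:|S|=r\}$. By Lemma 13 and (2), its covariance is at most $I/N$. For large $d$, its total variance satisfies
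$$
\tau\ge(1-n/N)\,b_r^{(d)}\ge b_r/4 .
$$

We first show that, for almost every $x$, the path followed at $x$ determines all derivatives of $F$ at $x$ up to order $r$. For a finite list $\sigma$ of addresses and values, let $A_\sigma$ be the set of locations whose tree has $\sigma$ as a root-to-leaf path. There are countably many such lists. By Lebesgue's density theorem, almost every $x$ is a density point of every $A_\sigma$ containing it.

Fix such an $x$, and suppose that two memory states follow the same path $\sigma$ there. Their draws agree on $A_\sigma$, so their difference is a $C^r$ function whose zero set has density one at $x$. Its Taylor polynomial of order $r$ at $x$ must vanish. Otherwise, the lowest nonzero homogeneous term would make the difference nonzero on a truncated open cone with vertex $x$.

Next put $\psi(y)=\sqrt3\,y(1-y)$. This function takes values in $[0,1]$, vanishes at both endpoints, and satisfies $\psi'(x_j)=-z_j$. Define
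$$
g_x=\sum_{|S|=r}\Big(\partial_SF(x)\prod_{j\in S}\psi(x_j)\Big)z_S .
$$
Integration by parts shows that $\int g_x\,\mu(\mathrm dx)=\sum_{|S|=r}\langle F,z_S\rangle z_S$. By the preceding paragraphs, $g_x$ takes at most $2^t$ values for almost every $x$. Lemma 11 and Jensen's inequality give, under every coupling,
$$
\mathbb E\langle F,G\rangle=\int\mathbb E\langle g_x,G\rangle\,\mu(\mathrm dx)\le H\sqrt{3(t+1)/N}.\tag{8}
$$

Finally, $(\mathbb E\|F\|^2)^{1/2}\le1+W_m\le2$ and $\sum_{|S|=r}z_S^2\le3^rN$. Hence $e_m\le2\sqrt{3^rN/m}\le\sqrt{b_r}/8$. Lemma 12 then yields
$$
\rho\ge\sqrt\tau\,\big(\sqrt\tau-W_m-e_m\big)\ge b_r/16 .
$$
Comparing with (8) proves the theorem. ∎

## Appendix C: Additional proofs

### C.1 Proof of Corollary 7

Let $T(j)=\sum_{i>j}\lambda_i^0$. Fix a non-integer $\gamma>0$, and let $j=d^{\gamma+o(1)}$. By Lemma 13, the prior projected onto $V_D$ has eigenvalues $b_r^{(d)}/\binom dr$ with multiplicities $\binom dr$, for $r\le D$. For large $d$, these decrease in $r$. Their sum beyond index $j$ therefore tends to $\sum_{\gamma<r\le D}b_r$. Using (7) and letting $D\to\infty$, we obtain
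$$
T(j)\to\sum_{r>\gamma}b_r .
$$
By (2), $T(j+n)\le\sum_{i>j}\lambda_i\le T(j)$. The posterior tail thus has the same limit whenever $\gamma\ge\alpha$. Apply this with $\gamma=\alpha$, and with $\gamma=\beta$ if $\beta$ is finite. Both spectral terms in Theorem 5 then converge to $(\sum_{\alpha<r<\beta}b_r)^{1/2}$. Finally, let $\eta\to0$. ∎

### C.2 Proof of Theorem 8

Let $\Delta$ be the reciprocal of a large even integer, and put
$$
q(v)=\tfrac12\big(1-e^{-v\Delta^2}\big),\qquad q_1=\tfrac12q(u_1),\qquad q_2=2q(u_2).
$$
By concavity, $q_2/q_1\le4u_2/u_1$. Both numbers tend to zero with $\Delta$. We may therefore fix $\Delta$ so that
$$
q_2<\tfrac12,\qquad\gamma:=q_1\log(1/q_1)-q_2\log9>0 .
$$
Set $c=\min(\gamma/32,\ q_1^2/2)$.

The measure $\mu$ is a mixture of the uniform measures $\mu_a$ on translates $a+\{0,\Delta\}^d$ contained in $\mathcal X$. Under any coupling, the squared error for $\mu$ is the average of the squared errors for the $\mu_a$. It suffices to prove the bound for each $\mu_a$.

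On $L^2(\mu_a)$, the eigenfunctions of the prior are the Walsh characters. A character of degree $r$ has eigenvalue
$$
\int q(u/d)^r\big(1-q(u/d)\big)^{d-r}\,\pi(\mathrm du),
$$
which decreases in $r$. Let $V$ be spanned by the characters of degree at most $q_2d$. It is $\kappa$-flat with $\kappa=9^{q_2d}$. By Hoeffding's inequality for binomial variables, the degrees in $(q_1d,q_2d]$ carry total prior variance at least
$$
\pi\big([u_1d,u_2d]\big)\big(1-2e^{-2q_1^2d}\big).
$$
The number of characters of smaller degree is at least
$$
\binom d{\lfloor q_1d\rfloor}\ge q_1^{\,1-q_1d}=q_1e^{\gamma d}\kappa .
$$

Apply Proposition 4 with $m=\infty$ and $\eta=e^{-2cd}$. Then $M+n=O(d^3e^{31cd}\kappa)$, which is smaller than the last display for large $d$. By (2), the posterior eigenvalues on $V$ beyond index $M$ sum to at least the prior variance above. Hence
$$
W_\infty\ge\pi\big([u_1d,u_2d]\big)^{1/2}-\sqrt2\,e^{-q_1^2d}-e^{-2cd}.
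$$
For large $d$, the two subtracted terms total at most $e^{-cd}$. ∎

### C.3 Proof of Proposition 9

Almost surely, $K=k(X,X)$ is invertible. Given the frequencies and phases, $F(X)$ is Gaussian with covariance $\hat K=\ell^{-1}\sum_iv_iv_i^\top$. The $v_i$ are independent and identically distributed, with $\mathbb Ev_iv_i^\top=K$ and $|v_i|^2\le2m$.

For $a>0$ and $b\ge0$, we have $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$. Expanding in the eigenbases of $K$ and $\hat K$ therefore gives
$$
W_2\big(\mathcal N(0,K),\mathcal N(0,\hat K)\big)^2\le\|K^{1/2}-\hat K^{1/2}\|_{\mathrm F}^2\le\|K^{-1/2}(K-\hat K)\|_{\mathrm F}^2 .
$$
The expectation of the right side is at most
$$
\ell^{-1}\,\mathbb E\big[|v_1|^2\,v_1^\top K^{-1}v_1\big]\le2m^2/\ell .
$$
Averaging these couplings over the features and dividing by $m$ proves the claim. ∎
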